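# INERTIA AND THE COMPLEXITY OF FINDING ANOTHER KKT POINT OF A QUADRATIC PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some nondegenerate Karush-Kuhn-Tucker (KKT) points of a quadratic program with finite simple bounds are known, and that another KKT point is wanted. Let $m_i$ be the number of known points at which the reduced Hessian has $i$ negative eigenvalues. We determine the complexity of this problem for every fixed choice of the numbers $m_i$. If they satisfy the Morse relations, it is NP-complete to decide whether another KKT point exists. Otherwise one always exists, and finding it is complete for CLS, PLS, PPAD, or the search class associated with Frege proofs, which contains PLS, PPA and PPP. The class depends only on whether a local minimizer is known and on whether $\sum(-1)^im_i=1$. In particular, given two nondegenerate local minimizers, finding a third KKT point is PPAD-complete. It becomes hard for the Frege class if any fixed positive limit is placed on the number of negative eigenvalues at the new point.

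**Key words.** Nonconvex quadratic programming, inertia, reduced Hessian, Morse relations, total search problems.

## 1. Introduction

We consider the quadratic program (QP)

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \varphi(x)=c^Tx+\tfrac12x^THx\qquad\text{subject to}\quad l\le x\le u, \tag{1.1}$$

where the data are rational, the bounds are finite, $l<u$, and the symmetric matrix $H$ may be indefinite. Such a problem can have many KKT points, and an active-set method supplies them one at a time. It can also supply the inertia of the reduced Hessian. This information governs the *inertia-controlling* methods introduced by Fletcher [8] and analyzed by Gill, Murray, Saunders and Wright [10], which allow at most one nonpositive eigenvalue. We call the number of negative eigenvalues at a KKT point its *index*.

The indices of the KKT points of a nondegenerate problem obey the Morse relations [16]. Inertia alone can therefore show that a list of KKT points is incomplete. For example, two local minimizers are never the whole list. This paper asks how hard it is to find a point that has been missed.

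The traditional tools are descent and complementary pivoting, whose abstract forms are the search classes PLS [15] and PPAD [21]. Let $m_i$ be the number of known points of index $i$, all assumed nondegenerate, and let $\chi=\sum(-1)^im_i$. We prove that, for any fixed numbers $m_i$ violating the Morse relations, finding another KKT point is complete for the following class.

| | $\chi\ne1$ | $\chi=1$ |
|---|---|---|
| **no local minimizer known** | CLS | PLS |
| **a local minimizer known** | PPAD | FREGE |

Here CLS is the intersection of PLS and PPAD. We write FREGE for a class studied by Beckmann and Buss [2] and Thapen [23], which also contains the parity and pigeonhole classes PPA and PPP. If the Morse relations hold, deciding whether another point exists is NP-complete. In every case, hardness holds with a bound on the number of negative eigenvalues of $H$ that depends only on the $m_i$.

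The closest earlier work is that of Fearnley, Goldberg, Hollender and Savani [6, 7]. They prove that finding a first KKT point of (1.1) is CLS-complete, which is the case of an empty list. Finding a local minimizer of a QP over a polytope is NP-hard [1]. PLS-completeness is known for unconstrained stationary points of smooth functions [14] and for second-order points over polytopes [17], and PPAD-hardness is known for quadratic min-max problems [3]. Our problem involves only minimization and accepts any new first-order point.

The main new device is a periodic family of smooth functions, which we call a *pump*. Its critical values appear to decrease throughout the period: any critical point at which the value fails to decrease reveals the solution of a hard problem. Pumps allow a gradient field to imitate a field that is not a gradient. Hiding unwanted stationary points behind a PLS instance is an idea of [6], and controlling a derivative by small rapid oscillations goes back to Nash [20].

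Section 2 states the results, and Section 3 proves the upper bounds. Section 4 converts smooth functions into quadratic programs while preserving inertia at the known points. Pumps are constructed in Section 5 and applied in Section 6. Section 7 lists some open questions.

## 2. KKT Points and Search Problems

### 2.1. Inertia and the Morse relations

Let $g(x)=c+Hx$. A feasible $x$ is a *KKT point* if $g_j(x)\ge0$ whenever $x_j<u_j$, and $g_j(x)\le0$ whenever $x_j>l_j$. The *reduced Hessian* $H_Z$ is the principal submatrix of $H$ associated with the free variables. A KKT point is *nondegenerate* if $H_Z$ is nonsingular and $g_j(x)\neq0$ for every variable on a bound. Such a point is isolated among the KKT points, and it is a local minimizer exactly when its index is zero.

A *profile* is a vector $m=(m_0,\dots,m_r)$ of nonnegative integers, extended by $m_i=0$ for $i>r$. It satisfies the *Morse relations* if there are integers $\rho_i\ge0$ with

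$$m_0=1+\rho_0,\qquad m_i=\rho_{i-1}+\rho_i\quad(i\ge1). \tag{2.1}$$

These relations imply $m_0\ge1$ and $\chi=1$.

For a fixed profile $m$, an instance of $\mathrm{NEXT}(m)$ is a problem (1.1) with a list of distinct nondegenerate KKT points, $m_i$ of them of index $i$. A solution is a rational KKT point not on the list. The KKT points form a finite union of polytopes with short descriptions. Hence, if there is an unlisted KKT point, there is one of polynomial size.

### 2.2. The search classes

All reductions are polynomial-time many-one reductions. Integers are written in binary, and functions on exponentially large sets are given by circuits.

**PLS.** The following problem is complete (see [23, §2]). Given $D\subseteq\{0,\dots,M\}$ with $0\in D$, and a map $S$ of $\{0,\dots,M\}$ to itself, find $k\in D$ with $S(k)\notin D$ or $S(k)\le k$.

**PPAD.** Given a directed graph with in- and out-degrees at most one, and a fixed positive number of its sources, finding a sink or another source is in PPAD [11]. Finding an approximate fixed point of a Lipschitz map of a square to itself is PPAD-hard when the tolerance and Lipschitz constant are written in binary [5].

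**CLS.** This class equals $\mathrm{PLS}\cap\mathrm{PPAD}$ [6].

**FREGE.** A polynomial-time *inspector* may ask an untrusted source for iterates $C^t(w)$, where the circuit $C$ is the step function of a space-bounded computation. A *fault* is either a reply for $t=0$ other than $w$, or a pair of replies for $t$ and $t+1$ not related by $C$. A problem is in FREGE if some inspector always finds a solution or a fault. This is the class that Thapen derives from PSPACE. We use two facts about it.

- It contains PLS, PPA and PPP, and hence PPAD [23, §5].
- It contains every NP search problem whose totality is provable in Buss's theory $U^1_2$ (see [2] and [23, §9]).

### 2.3. The results

**Theorem 2.1.** *Fix a profile $m=(m_0,\dots,m_r)$. If $m$ satisfies (2.1), it is NP-complete to decide whether an instance of $\mathrm{NEXT}(m)$ has a solution. Otherwise every instance has a solution, and $\mathrm{NEXT}(m)$ is*

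(a) *CLS-complete if $m_0=0$ and $\chi\ne1$;*

(b) *PLS-complete if $m_0=0$ and $\chi=1$;*

(c) *PPAD-complete if $m_0\ge1$ and $\chi\ne1$;*

(d) *FREGE-complete if $m_0\ge1$ and $\chi=1$.*

*Each hardness statement holds for problems in which $H$ has at most $r+13$ negative eigenvalues.*

**Corollary 2.2.** *Given two nondegenerate local minimizers of (1.1), finding a third KKT point is PPAD-complete. For every fixed $k\ge1$, a third KKT point of index at most $k$ exists, and finding one is FREGE-hard.*

*Proof.* The first statement is part (c) with $m=(2)$. For hardness, apply part (d) to the profile with two points of index zero and one of some odd index greater than $k$.

For existence, perturb $c$ generically so that all KKT points are nondegenerate. Each given minimizer persists as the only KKT point in a fixed neighborhood. The complete list satisfies (2.1), so it contains a point of index one. As the perturbation tends to zero, a subsequence of these points converges to a third KKT point. Its reduced Hessian is a principal submatrix of theirs, and so has at most one negative eigenvalue. ∎

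### 2.4. Conventions

A positive rational number is *moderate* if it can be computed from the instance in polynomial time. It then lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Whenever a parameter is taken "small enough" or "large enough", a moderate value suffices.

We fix a cutoff function $\zeta(y)$ that equals $1$ for $\|y\|\le1$ and $0$ for $\|y\|\ge2$. It is a nonincreasing $C^2$ piecewise polynomial in $\|y\|^2$ with rational coefficients. We write $a^+=\max(a,0)$.

## 3. Upper Bounds

### 3.1. A matching of cubes

**Lemma 3.1.** *For each moderate $\rho$ there is a moderate $\eta$ with the following property. Given a feasible rational $x$ that satisfies the KKT inequalities to within $\eta$, a KKT point within distance $\rho$ of $x$ can be computed in polynomial time.*

*Proof.* Consider the linear system that imposes feasibility, fixes the variables that are on bounds at $x$, prescribes the signs of their gradient components, and sets the other gradient components to zero. The point $x$ violates this system by at most $\eta$. An infeasible system of this size has least violation at least $2^{-\mathrm{poly}}$, so the system is feasible if $\eta$ is small enough. By Hoffman's bound [13] it has a solution within $2^{\mathrm{poly}}\eta$ of $x$, which linear programming finds. ∎

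The *cubes* of a grid are its faces of all dimensions. The next lemma gives a matching in the sense of Forman [9], built one vertex at a time as in [22].

**Lemma 3.2.** *From an instance of $\mathrm{NEXT}(m)$ we can construct a grid on the feasible region, a partial matching of its cubes, and an integer rank for each matched pair, all given by circuits, with these properties.*

(a) *Each pair consists of an upper cube and one of its facets, the lower cube.*

(b) *If the lower cube of one pair is a facet of the upper cube of another, the first pair has smaller rank.*

(c) *Each listed point of index $i$ is assigned its own unmatched cube of dimension $i$. Every other unmatched cube yields a solution in polynomial time.*

*Proof.* We first modify $\varphi$ near each listed point $x^*$. Polynomially many steps of Jacobi's method, with rational rotations, give an orthogonal $U$ such that $D=U^TH_ZU$ satisfies

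$$|D_{jk}|<\frac1{4n}\min_i|D_{ii}|\qquad(j\ne k). \tag{3.1}$$

Multiplying the tangent of each half-angle by $s$ gives an orthogonal path $U(s)$ from $I$ to $U$. Let $y$ be the free part of $x-x^*$. Define $f(x)$ as the value of $\varphi$ after $y$ is replaced by $U(\zeta((x-x^*)/\rho))y$.

This change of variables preserves distance from $x^*$. Its derivative and that of its inverse have moderate bounds independent of $\rho$. For small $\rho$, the balls of radius $3\rho$ about the listed points are disjoint and avoid the inactive bounds. In each ball, $f$ increases at a moderate rate when a variable leaves its active bound. On the face of $x^*$, the free gradient of $f$ in the ball is at least a moderate multiple of $\|y\|$.

Take $\eta$ small, and then a much finer grid, of mesh $h$, containing the listed points. Order its vertices by the value of $f$, breaking ties lexicographically. The *star* of a vertex $v$ is the set of cubes whose highest vertex is $v$. There are four cases.

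*(i) The vertex $v$ is a listed point of index $i$.* By (3.1), its star consists of the cubes at $v$ spanned by coordinates with $D_{jj}<0$. Describe them by strings in $\{0,+,-\}^i$, and match them by switching the first entry other than $+$ between $0$ and $-$. One cube, of dimension $i$, remains.

*(ii) The vertex $v\ne x^*$ lies on the face of a listed point $x^*$, within distance $\rho/2$.* Its star lies in that face. Choose $j$ with $|y_j|$ largest. At a vertex $y'$ of the star with $y_j'=y_j$, the step $\pm he_j$ changes $f$ by

$$hD_{jj}(\pm y_j+h/2)\pm h\sum_{k\ne j}D_{jk}y_k'.$$

By (3.1), this has the sign of $\pm D_{jj}y_j$. Let $e$ be the decreasing direction. No cube of the star extends along $-e$. Match each cube that does not extend along $e$ with its extension along $e$.

*(iii) Neither case above holds, and $f$ has derivative below $-\eta$ at $v$ along a feasible coordinate direction $e$.* Then $f$ decreases along $e$ on every cube at $v$, and we match as in (ii).

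*(iv) None of these cases holds.* We leave the star unmatched. The vertex lies outside all the balls, so Lemma 3.1 gives an unlisted KKT point.

Rank a pair by its highest vertex and then, in case (i), by its number of leading plus signs. It remains to check (b) within a star. In cases (ii) and (iii), a facet of an upper cube that lies in the same star is either its partner or another upper cube. In case (i) it may also be a lower cube with fewer leading plus signs. ∎

### 3.2. Three consequences

**Lemma 3.3.** *If $m_0=0$, then $\mathrm{NEXT}(m)$ is in PLS. If $\chi\ne1$, it is in PPAD.*

*Proof.* From a matched vertex, move to the other end of its partner edge. That end is unmatched or has smaller rank. If $m_0=0$, every unmatched vertex yields a solution, which proves the first statement.

There is also a *standard matching*. Write a cube as a product of factors $\{k\}$ and $[k-1,k]$, with grid lines numbered from zero. Switch the first factor other than $\{0\}$ between these two forms. Only the origin is unmatched. Properties (a) and (b) hold, with rank equal to the coordinate sum of the largest corner.

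Direct the pairs of Lemma 3.2 from even to odd dimension, and the standard pairs from odd to even. Among the origin and the assigned cubes, the number of sinks minus the number of sources is $\chi-1$, unless the origin already yields a solution. Join known sinks to known sources in pairs, and reverse all arcs if necessary. A positive number of known sources remains, and any other source or sink yields a solution. ∎

**Lemma 3.4.** *If $m$ violates (2.1), then $\mathrm{NEXT}(m)$ always has a solution and is in FREGE.*

*Proof.* We show that $U^1_2$ proves the existence of either an unassigned unmatched cube or a violation of (a) or (b) in Lemma 3.2. Since there are no such violations, this suffices.

We use standard properties of the theory [4, 18]. It has variables for sets, and hence for exponentially large arrays. It has comprehension and induction for bounded first-order formulas. It has induction of polynomial length for assertions that an array with a bounded first-order property exists. It can count the elements of sets, and so can multiply matrices over $\mathbb F_2$ and prove the ring laws.

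Suppose that in some model of $U^1_2$ there is no such cube and no violation. Let $C_i$ be the $\mathbb F_2$-vector space of the model's sets of $i$-dimensional cubes, with boundary map $\partial$. Write $C_i=A_i\oplus B_i\oplus W_i$ for the parts supported on lower, upper and unmatched cubes. Then $\dim W_i=m_i$.

After identifying partners, the block of $\partial$ from $B_{i+1}$ to $A_i$ is $I+N$, where $N$ strictly decreases rank. This block is injective, as is seen from an element of largest rank. It is also surjective. Indeed, induction on $j$ gives arrays $P_j$ and $N_j$ such that

$$(I+N)P_j=I+N_j$$

and $N_j$ decreases rank by at least $2^j$. The step takes $P_{j+1}=P_j(I+N_j)$ and $N_{j+1}=N_j^2$. After polynomially many steps, $N_j=0$.

The rest is ordinary linear algebra, performed outside the model. The spaces $E_i=B_i\oplus\partial B_{i+1}$ form a subcomplex with zero homology, and $C_i=E_i\oplus W_i$. Thus $C/E$ has the homology of $C$ and has dimension $m_i$ in degree $i$. The same argument for the standard matching shows that this homology has dimension one in degree zero and vanishes in higher degrees. The ranks of the boundary maps of $C/E$ therefore satisfy (2.1), a contradiction. ∎

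## 4. From Smooth Functions to Quadratic Programs

### 4.1. Landscapes

From now on we fix a search problem $\Pi$ and an instance of it. The smooth functions below depend on the instance, but have a fixed number of variables.

A function is *tame* if it is $C^2$, can be evaluated to any given number of binary places in polynomial time, and has moderate bounds on its value and first two derivatives on each ball of moderate radius. It is *bounded* if its value and gradient have moderate bounds everywhere. Values computed by a circuit on a grid can be *interpolated* by a tensor-product $C^2$ partition of unity. The result is tame, and its value at each point is a convex combination of the values at the corners of the surrounding cell.

We call a set of points *revealing* if a polynomial-time algorithm solves the instance when given any point within some moderate distance of the set. Since solutions can be checked, finite unions of revealing sets are revealing. So are their preimages under tame maps, within a moderate ball.

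A *standard form* is a quadratic $\sum\pm y_j^2$. A *landscape* is a function $f=Q+p$, with $Q$ a standard form and $p$ bounded and tame, together with a fixed number of rational *marked points* computable in polynomial time. We require two properties.

**L1.** On a ball of moderate radius about each marked point $y^*$, we have $f(y)=f(y^*)+Q^*(y-y^*)$ for a standard form $Q^*$.

**L2.** For some moderate $\eta$, every point with $\|\nabla f\|\le\eta$ lies in one of these balls or is revealing.

The *index* of $y^*$ is the number of negative signs in $Q^*$.

**Theorem 4.1.** *Let $f$ be a landscape on $\mathbb R^d$ with $Q=\|y\|^2$. In polynomial time we can construct a problem (1.1), whose variables include $y$, and a list of its nondegenerate KKT points, such that:*

(a) *$H$ has at most $d$ negative eigenvalues;*

(b) *the listed points correspond to the marked points and have the same indices;*

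(c) *at every other KKT point, $y$ is revealing;*

(d) *if $f(y)>f(y_0)+1$ whenever $\|y-y_0\|=1$, some KKT point has $\|y-y_0\|<1$.*

### 4.2. Circuits with accurate gradients

A *linear circuit* has inputs $y$ and gates $v_k=a_k^+$, where $a_k$ is an affine function of $y$ and the earlier gates. Its output $\ell(y,v)$ is affine. A *$\delta$-evaluation* consists of values $v_k$ with $|v_k-a_k^+|\le\delta$ and slopes $\theta_k\in[0,1]$, where $\theta_k=1$ if $a_k>\delta$ and $\theta_k=0$ if $a_k<-\delta$. Its *formal gradient* is obtained from the chain rule, with $\theta_k$ as the derivative of gate $k$.

The next proof uses Yarotsky's approximation of the square [24]. A related gadget with accurate derivatives appears in [3].

**Lemma 4.2.** *Let $f$ be tame, $Y$ a box of moderate size, and $\epsilon$ moderate. We can construct a linear circuit and a moderate $\delta$ such that every $\delta$-evaluation at $y\in Y$ has formal gradient within $\epsilon$ of $\nabla f(y)$.*

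*Proof.* We first use affine operations and the $C^1$ operation $q(a)=(a^+)^2$. These give products and the step function

$$\operatorname{st}(a)=2q(a)-4q(a-\tfrac12)+2q(a-1),$$

which rises from $0$ at $a=0$ to $1$ at $a=1$. They also give Boolean gates with values in $[0,1]$, and the quadratic B-spline $B$ supported on $[-\frac32,\frac32]$.

Translate $Y$ well inside the positive orthant. Let $f_k$ approximate $f(hk)$ to within $h^2$, and put

$$f_h(y)=\sum_{k\in\mathbb Z^d}f_k\prod_jB(y_j/h-k_j).$$

The partial derivatives of $f_h$ are weighted means of nearby difference quotients. Hence $\nabla f_h$ is within $\epsilon/2$ of $\nabla f$ for small $h$.

Split the sum according to the residue $e$ of $k$ modulo $4$. A class has a nonzero term only if each number $a=(y_j/h-e_j)/4$ is within $\frac38$ of an integer, and it then has at most one. We extract the binary digits of that integer from the top. For digit $i$, put $\tau=a-2^i+\frac12$, take the digit to be $\operatorname{st}(5\tau+\frac12)$, and subtract $2^i$ times the digit from $a$. We also record the guard

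$$\operatorname{st}(40\tau-4)+\operatorname{st}(-40\tau-4).$$

We compute $k$, $f_k$ and the B-splines from the digits, and multiply the resulting term by all the guards.

If every $a$ is within $\frac38$ of an integer, the digits are correct and the guards equal one. Otherwise, either a digit is fractional and its guard is zero, or all digits are Boolean and a B-spline is zero. Thus $f_h$ is computed exactly by polynomially many operations, with moderately bounded intermediate values.

It remains to replace $q$. For $|t_0|\le1$, put $t_j=2|t_{j-1}|-1$, where $|t|=2t^+-t$. Then

$$t_0^2=\sum_{j=1}^J4^{-j}(2t_j+1)+4^{-J}t_J^2. \tag{4.1}$$

We use the sum in (4.1) in place of $t_0^2$. In a $\delta$-evaluation, let $s_j\in[-1,1]$ be the slope of the $j$th absolute value. The formal derivative of the sum is $2\sum_j2^{-j}s_1\cdots s_j$. Since $t_{j-1}=\frac12s_j(t_j+1)+O(\delta)$, this equals $2t_0+O(2^{-J})$ when $\delta\le4^{-J}$. The error in the value is also $O(2^{-J})$.

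Applying this construction to a scaled copy of $a^+$ approximates both $q(a)$ and $q'(a)$ to any moderate accuracy. Errors in values and derivatives grow by at most a moderate factor through the program, so large $J$ and small $\delta$ give the result. ∎

### 4.3. Proof of Theorem 4.1

The penalty terms used here, and the interpretation of their derivatives by the chain rule, are adapted from [7]. Geometrically decreasing weights go back to Krentel [19].

**The circuit.** Choose a box $Y$ on whose facets the outward derivative of $f$ exceeds $1$, and which contains every point within distance $2$ of a critical point of $f$. Choose $\rho$ small compared with the radii in L1 and the distances between marked points. Reduce $\eta\le1$ so that $\|\nabla f\|>\eta$ at all nonrevealing points whose $\ell_1$-distance from the marked points is at least $\rho/8$.

Let $\gamma$ be small, and apply Lemma 4.2 with $\epsilon=\gamma/4$. Within $\ell_1$-distance $\min(\rho,\gamma)/8$ of each marked point, choose a rational *center* $\hat y$, such that no two centers agree in any coordinate. Let $s_j$ be the signs of $Q^*$ and let $t=y-\hat y$. For each center, add to the output the term

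$$\gamma\Big(\rho+\sum_js_j|t_j|-4\big(\|t\|_1-\rho/2\big)^+\Big)^+. \tag{4.2}$$

The gates $t_j^+$ used to form $|t_j|$ are the *kinks* of that center. The outer gate is off when $\|t\|_1\ge2\rho$. When $\|t\|_1\le\rho/4$, the outer gate is on and the inner gate is off. For small $\gamma$, every formal gradient is within $\eta$ of $\nabla f$.

Go through the gates other than kinks in order. Change each constant term by at most $\delta/2$, so that the argument is nonzero in the exact evaluation at every center. A $\delta/2$-evaluation of the new circuit is a $\delta$-evaluation of the old one. Now reduce $\delta$ so that, when $\|t\|_\infty\le\delta$, every gate except the kinks of that center has an argument of fixed sign and of modulus greater than $\delta$.

**The quadratic program.** Let

$$\varphi(y,v,w)=\ell(y,v)+\sum_kM_k\Big[\tfrac12(v_k-w_k-a_k)^2+v_kw_k\Big], \tag{4.3}$$

with $y\in Y$ and $0\le v_k,w_k\le R_k$. The bounds are chosen successively so that $R_k>\max|a_k|+1$.

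The bracket has second differential at least $\frac12(dv_k^2+dw_k^2)-3\,da_k^2$. If the weights $M_k$ decrease geometrically at a sufficient rate, $H$ is therefore positive definite in $(v,w)$. This proves (a).

For each $y$, the KKT conditions in $(v,w)$ have a unique solution. Let $F_k$ be the derivative with respect to $v_k$ of all terms in (4.3) other than the $k$th summand, and let $\pi$ denote projection onto $[0,R_k]$. The conditions are

$$w_k=(-a_k)^+,\qquad v_k=\pi(a_k-F_k/M_k).$$

The derivative of the $k$th summand with respect to $a_k$ is then

$$M_k\big(\pi(a_k)-\pi(a_k-F_k/M_k)\big)=\theta_kF_k,\qquad 0\le\theta_k\le1. \tag{4.4}$$

If $F_k=0$, we choose $\theta_k$ according to the sign of $a_k$. Thus the $F_k$ obey the chain rule with slopes $\theta_k$, and have a moderate bound $F^*$ independent of the weights.

Take every $M_k\ge F^*/\delta$. Then $(v,\theta)$ is a $\delta$-evaluation, whose formal gradient is the gradient of

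$$\hat\varphi(y)=\min_{v,w}\varphi(y,v,w).$$

It follows that $\|\nabla\hat\varphi-\nabla f\|\le\eta$. The KKT points of (4.3) therefore correspond to the critical points of $\hat\varphi$ in the interior of $Y$. In the situation of (d), $\hat\varphi$ has a local minimizer in the open unit ball about $y_0$, which proves (d).

**The marked points.** A nonrevealing critical point of $\hat\varphi$ has $\|t\|_1\le\rho/4$ for some center. There,

$$\partial_j\hat\varphi=2s_jt_j+e_j+\gamma s_j(2\theta_j-1),\qquad|e_j|\le\gamma/2,$$

where $\theta_j$ is the slope of kink $j$. This can vanish for every $j$ only if $\|t\|_\infty\le\delta$.

On that cube all other slopes are constant. Hence $2s_jt_j+e_j$ is a constant of modulus at most $\gamma/2$, and kink $j$ has $F_j=2\gamma s_j$. By (4.4), $\theta_j$ increases linearly from $0$ to $1$ as $t_j$ crosses the interval with endpoints $0$ and $F_j/M_j$. There is therefore exactly one critical point, it has $0<\theta_j<1$, and $\nabla^2\hat\varphi=\operatorname{diag}(s_jM_j)$ there.

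At this point, $a_k$ and $a_k-F_k/M_k$ are nonzero for every gate, so all active bounds have nonzero multipliers. The active set is known, and the point is found by solving a linear system. Finally, $\nabla^2\hat\varphi$ is the Schur complement of a positive-definite block of $H_Z$. By the inertia formula [12], $H_Z$ is nonsingular and has the index of the marked point. This proves (b) and (c). ∎

## 5. Pumps

### 5.1. A chain of computations

An instance of the *chain problem* has columns $i=0,\dots,K$ with $K\ge1$, times $t=0,\dots,N$, and labels $0,\dots,M$. It specifies:

- a successor $S(t,i,k)$ for label $k$ in column $i$ at time $t$;
- a relation $R(t,i,k,k')$ between labels in columns $i$ and $i+1$, with $R(0,i,0,0)$ always true;
- a color $\operatorname{col}(i,k)=\pm1$, always $-1$ in column $0$ and $+1$ in column $K$.

A solution is a tuple for which $R(t,i,k,k')$ holds and one of the following occurs:

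- $t<N$, and the successors of $k$ and $k'$ are not related at time $t+1$;
- $t=N$, and the two colors differ.

**Lemma 5.1.** *The chain problem is FREGE-hard.*

*Proof.* After padding, the inspector makes $J$ distinct queries $(C_j,w_j,t_j)$ with $t_j\le N$, and receives replies of a common length. Read each possible sequence of replies as an integer $i<K$, with the first reply most significant. The integer $i$ determines all the queries.

A label in column $i$ is a sequence $X=(X_1,\dots,X_J)$ of configurations, encoded so that label $0$ represents $(w_1,\dots,w_J)$. The successor applies $C_j$ to $X_j$ if $t<t_j$, and otherwise leaves $X_j$ unchanged. The color is $-1$ exactly when $X$, read as an integer, is at least $i$. In column $K$, labels never change and have color $+1$.

The relation between $X$ in column $i$ and $X'$ in column $i+1$ imposes two conditions.

1. If $i+1<K$, let $j^*$ be the first reply at which $i$ and $i+1$ differ. The first $j^*$ queries agree, and we require $X_j=X_j'$ for $j\le j^*$.

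2. Suppose the inspector reports a fault on the replies $i$. If the fault is a wrong initial value in query $j$, we require $X_j=w_j$. If it is a wrong step between queries $j$ and $j'$, we require $X_{j'}=X_j$ for $t\le t_j$, and $X_{j'}=C_j(X_j)$ for $t>t_j$.

Both conditions hold initially and are preserved by successors. After reply $j^*$, the digits of $i$ are all ones and those of $i+1$ are all zeros. The first condition therefore implies that the colors differ only if $X=i$. This is also true when $i+1=K$. At time $N$, the second condition excludes $X=i$ if the inspector reports a fault. A solution of the chain problem thus gives replies on which the inspector finds a solution. ∎

### 5.2. Construction of a pump

Let $z=(\sigma,\hat z)\in\mathbb R\times\mathbb R^4$ and $Q(z)=-\sigma^2+\|\hat z\|^2$. A *pump of index one* is a bounded tame function $p(\theta,z)$, of period $1$ in $\theta$, such that for some moderate $\eta$,

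$$\|\nabla_z(Q+p)\|\le\eta\quad\Longrightarrow\quad\partial_\theta p\le-4\ \text{ or }\ (\theta,z)\text{ is revealing}. \tag{5.1}$$

A *pump of index zero* is defined in the same way, with $\sigma$ omitted.

If $p$ is a pump, then so is $\lambda^2p(\Omega\theta,z/\lambda)$ for any moderate $\lambda$ and moderate integer $\Omega\ge\lambda^{-2}$. We may therefore make $\sup|p|$ smaller than any given moderate number.

**Theorem 5.2.** *If $\Pi$ is in FREGE, a pump of index one can be constructed for each instance. If $\Pi$ is in PLS, a pump of index zero can be constructed.*

*Proof.* We begin with a chain problem, and deform the constant function $0$ into the constant function $1$. The deformation uses two kinds of phase. A *blend* from $g$ to $g'$ is the family $(1-s)g+sg'$. A *transport* is a family $g\circ\Psi_s^{-1}$, where $\Psi_s$ is a path of diffeomorphisms starting at the identity.

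**The sets.** Write $\hat z=(a,b)$ with $a=(a_0,a_1)$ and $b=(b_0,b_1)$. The *register* of column $i$ is $a_{i\bmod2}$. Let $\bar\sigma$ be the projection of $\sigma$ onto $[0,K]$. Column $i$ is *present at width $w$* if $|\bar\sigma-i|\le w$. For $0.6\le w\le0.8$, either one column or two consecutive columns are present.

Let $Z(t,w,\epsilon)$ be the set of points such that:

- $a\in[-\epsilon,M+\epsilon]^2$ and $\|b\|_\infty\le\epsilon$;
- the register of each present column is within $\epsilon$ of a label;
- if two columns are present, their labels are related at time $t$.

Put $w_t=0.8-0.2t/(N+1)$, and define

$$A_t=Z(t,w_t,0.1),\qquad U_t=Z(t,w_{t+1},0.2).$$

The set $Z(t,\frac12(w_t+w_{t+1}),0.15)$ contains a moderate neighborhood of $A_t$, and a moderate neighborhood of it lies in $U_t$. Interpolating the indicator of its complement on a fine grid gives a tame $g_t$ with values in $[0,1]$. It is zero on $A_t$ and one outside $U_t$.

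**One time step.** On a grid of mesh $0.05$, assign to each register the successor of its nearest label, in the nearest column of its parity. Interpolation gives a map $T_t(\sigma,a)\in[0,M]^2$. On $U_t$, this map returns the exact successor for each present column. Define

$$\Phi_t(\sigma,a,b)=\Big(\sigma,\ T_t(\sigma,a)+\tfrac12b,\ -\frac{a}{10(M+1)}\Big).$$

The map $\Phi_t$ is a composition of two positive scalings, the shear $b\mapsto b+T_t(\sigma,a)$, and the rotation $(a,b)\mapsto(b,-a)$. It is therefore joined to the identity by an explicit tame path of diffeomorphisms with tame inverses.

The map $\Phi_t$ sends each point of $U_t$ into $A_{t+1}$, unless the labels at that point solve the chain problem. Consequently,

$$g_{t+1}\le g_t\circ\Phi_t^{-1}\quad\text{except at revealing points.} \tag{5.2}$$

We transport $g_t$ to $g_t\circ\Phi_t^{-1}$, and then blend to $g_{t+1}$.

**The two ends.** Let $g_{\rm in}=1-\zeta(20\hat z)$. Since $A_0$ contains all points with $\|\hat z\|\le0.1$, we have $g_0\le g_{\rm in}$. We start by blending from $0$ to $g_{\rm in}$, and then to $g_0$.

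For the other end, interpolate on the grid of mesh $0.05$ the color of the nearest label in the nearest column. This gives a function $C(\sigma,a)$ that equals the common color of the present columns at nonrevealing points of $U_N$. At such points, color $+1$ implies $\sigma\ge0$, and color $-1$ implies $\sigma\le K$. The successive shears

$$b_0\mapsto b_0+C(\sigma,a),\qquad\sigma\mapsto\sigma+2(K+2)b_0$$

therefore move all these points into the region $|\sigma|>1$. After transport by the shears, $g_N$ is at least $g_{\rm out}=\zeta(2\sigma)$, except at revealing points. We blend to $g_{\rm out}$, and finally to $1$.

**The pump.** Run all the phases in equal subintervals of $0\le\theta\le1$, using a smooth nondecreasing parameter that is constant near the ends of each subinterval. The number of phases is moderate. We obtain a bounded tame $G(\theta,z)$ with $G(0,\cdot)=0$ and $G(1,\cdot)=1$. For small $\kappa$, put

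$$p(\theta,z)=\big(G(\theta,z)-\theta\big)/\kappa.$$

This extends smoothly with period $1$. Suppose that $\|\nabla_z(Q+p)\|\le0.1$ at a nonrevealing point. We claim that $\partial_\theta G\le\frac12$.

In the first blend, $G$ is nondecreasing in $\|\hat z\|$, so the hypothesis forces $\|\hat z\|\le0.05$. There $g_{\rm in}=0$, and hence $\partial_\theta G=0$. In the last blend, $G$ is nonincreasing in $|\sigma|$, so $|\sigma|\le0.05$ and again $\partial_\theta G=0$. In every other blend, $\partial_\theta G\le0$ by (5.2) and the inequalities at the two ends.

During a transport, $G=1$ for large $\|\hat z\|$, and $\partial_\sigma G=0$ for large $|\sigma|$. The hypothesis therefore confines $z$ to a moderate ball independent of $\kappa$. On this ball, the velocity of the diffeomorphisms has a moderate bound $V$, so

$$|\partial_\theta G|\le V\|\nabla_zG\|\le\kappa V\big(0.1+\|\nabla Q\|\big).$$

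This is at most $\frac12$ for small $\kappa$, which proves the claim. Taking also $\kappa\le\frac18$ gives (5.1).

**Index zero.** Use the PLS-complete problem of Section 2.2. Omit $\sigma$ and keep a single column, which is always present. In the definition of $Z$, require its label $k$ to satisfy $k\in D$ and $k\ge t$. Then (5.2) holds as before. At time $N=M+1$ no label qualifies, so $g_N=1$ and the closing phases are unnecessary. The rest of the proof is unchanged. ∎

## 6. Lower Bounds

### 6.1. Changing and removing a marked point

**Lemma 6.1.** *Let $f$ be a landscape on $\mathbb R^d$ with a marked point $y^*$ of index $i$. Let $F$ be a landscape whose standard form has $\iota\le i$ negative signs and at most $d-i$ positive signs. There is a landscape, with the standard form of $f$, in which $y^*$ is replaced by the marked points of $F$, each with its index increased by $i-\iota$.*

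*Proof.* Add signed squares of new variables to $F$ and permute coordinates, so that $F=Q^*+p$. Replace $p$ by $\zeta(y/R)p$. For large $R$, the gradient of $Q^*$ dominates where $\|y\|\ge R$, so L1 and L2 are preserved. Now add $\lambda^2p((y-y^*)/\lambda)$ to $f$, with $\lambda$ so small that the support lies in the ball of L1. In that ball, the new function is a scaled copy of $F$ plus a constant. ∎

**Lemma 6.2.** *Given a pump of index $\iota$, a marked point of index $i$ can be replaced by one of index $i+2$, provided that $\iota\le i\le d-6$.*

*Proof.* For $\xi\in\mathbb R^2$, let $2\pi\theta(\xi)$ be the polar angle. Define

$$F(\xi,z)=\big(1-2\zeta(\xi)\big)\|\xi\|^2+Q(z)+\big(1-\zeta(2\xi)\big)\,p(\theta(\xi),z).$$

This is a bounded perturbation of $\|\xi\|^2+Q(z)$, so its gradient can be small only within a moderate ball.

For $\|\xi\|\le\frac12$, we have $F=-\|\xi\|^2+Q(z)$. We mark the origin, which has index $\iota+2$. For $\frac12\le\|\xi\|\le1$, the radial derivative is at most $-\frac12$ if $\sup|p|$ is small. For $\|\xi\|\ge1$, property (5.1) shows that at a nonrevealing point either $\nabla_zF$ or the angular derivative is bounded away from zero. Hence $F$ is a landscape, and Lemma 6.1 applies. ∎

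**Lemma 6.3.** *Suppose that $\Pi$ is in PPAD. Given a pump of index $\iota$, a marked point of index $i$ can be removed, provided that $2\iota\le i\le d-10$.*

*Proof.* Reduce the instance to a fixed-point problem on $[-\frac12,\frac12]^2$. Extend the map to the plane by projection, and interpolate it on a fine grid. This gives a bounded tame map $T$ with values in the square, and a moderate $\gamma\le\frac12$, such that $v(\xi)=\xi-T(\xi)$ satisfies $\|v\|_\infty\ge\gamma$ at nonrevealing points.

Choose bounded tame functions $\alpha_j(\xi)\in[0,1]$, equal to $1$ where $v_j\ge\gamma$ and to $0$ where $v_j\le-\gamma$. With two copies $z^1,z^2$ of the pump variables, define

$$F=\|\xi\|^2+\sum_{j=1}^2\Big[Q(z^j)+\alpha_j\,p(-\xi_j,z^j)+(1-\alpha_j)\,p(\xi_j,z^j)\Big].$$

Take $\sup|p|$ so small that the terms of $\nabla_\xi F$ involving $\nabla\alpha_j$ have total norm at most $1$.

At a nonrevealing point, choose $j$ and a sign $s$ such that $sv_j\ge\gamma$ and $s\xi_j\ge-1$. This is immediate if $\|\xi\|_\infty\le1$. Otherwise we use the coordinate of $\xi$ of largest modulus, with its sign. As a function of $z^j$, the $j$th bracket is then $Q(z^j)+p(-s\xi_j,z^j)$. If its gradient is small, (5.1) gives

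$$s\,\partial F/\partial\xi_j\ \ge\ 2s\xi_j-\partial_\theta p-1\ \ge\ 1.$$

Thus $F$ is a landscape with no marked points, and Lemma 6.1 applies. ∎

### 6.2. The initial landscape

**Lemma 6.4.** *For any fixed list of integers $a$ with $0\le a<d$, there is a landscape on $\mathbb R^d$ with form $\|y\|^2$ whose critical points are all marked. They consist of the origin, of index zero, and a pair of indices $a$ and $a+1$ for each $a$ on the list.*

*Proof.* Write $y=(t,s)$ with $s\in\mathbb R^{d-1}$, and start from $\|y\|^2$. To create a pair, first add

$$-2\zeta\big((y-Te_1)/4\big)\sum_{j\le a}s_j^2.$$

The gradient of this term is bounded independently of $T$, so no critical point is created if $T$ is large. Within distance $4$ of $Te_1$, the function is now $t^2+Q(s)$, where $Q$ has $a$ negative signs.

Next add $\zeta(s)w(t)$, where $w$ is a rational $C^2$ piecewise polynomial supported in $|t-T|\le1$. Choose $w$ so that $t^2+w(t)$ has exactly two critical points in this interval, a maximizer and a minimizer, both rational and both satisfying L1. By confining $w$ to a short interval we make $\sup|w|$ small. The gradient in $s$ then vanishes only at $s=0$, and we obtain the required pair. Use widely separated values of $T$ for different pairs. ∎

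### 6.3. Proof of Theorem 2.1

Existence and membership follow from Section 2.1 and Lemmas 3.3 and 3.4. For hardness, take $d=r+13$. By Theorem 4.1, it suffices in parts (a)–(d) to construct a landscape with form $\|y\|^2$ and marked profile $m$ for each instance of each problem $\Pi$ in the class.

(a) Here $\Pi$ is in both PLS and PPAD, so we have a pump of index zero. For each required index $a$, create a pair $(a,a+1)$ by Lemma 6.4. Remove the origin and the upper member of every pair by Lemma 6.3.

(b) Again we have a pump of index zero. Since $\chi=1$, the required indices consist of one even index together with pairs $a<b$ of opposite parity. Create a pair $(a,a+1)$ for each of these. By repeated use of Lemma 6.2, raise each $a+1$ to $b$, and raise the origin to the remaining even index.

(c) Since PPAD is contained in FREGE, we have a pump of index one. Keep the origin as one of the required minimizers. For every other required index $a$, create a pair $(a,a+1)$. Raise its upper member to $a+3$ by Lemma 6.2, and remove that member by Lemma 6.3.

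(d) We have a pump of index one. Keep the origin. Since $\chi=1$, the other required indices form pairs $a<b$ of opposite parity. Create $(a,a+1)$ for each pair, and raise $a+1\ge1$ to $b$ by Lemma 6.2.

Finally, suppose that $m$ satisfies (2.1). Lemma 6.4, with $\rho_a$ pairs for each $a$, gives a landscape with profile $m$ and no other critical points. Given a Boolean formula, subtract

$$W\zeta\big(2(y+(10+4k)e_1)\big)$$

for each satisfying assignment $k$, read as an integer. The supports are disjoint, so the result is tame, and every point of a support reveals an assignment. If the formula is unsatisfiable, Theorem 4.1(c) shows that the list of KKT points is complete. If it is satisfiable and $W$ is large, Theorem 4.1(d) gives another KKT point. ∎

## 7. Conclusions and Topics for Further Research

For quadratic programs with finite simple bounds, the indices of the known nondegenerate KKT points determine the worst-case complexity of finding another. A descent argument finds a missing point when no minimizer is known, and a path-following argument finds one when $\chi\ne1$. Every other violation of the Morse relations gives a FREGE-complete problem. Such a problem lies in PLS only if PLS contains PPA and PPP, and it lies in PPAD only if PPAD contains all three. Corollary 2.2 shows that imposing a limit on the inertia of the point sought can raise a path-following problem to this level.

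Several questions remain. We have not tried to minimize the number of negative eigenvalues of $H$, and the smallest number for which case (d) is hard is unknown. Our quadratic programs have coefficients of exponentially different sizes, so the theorem leaves open the case of small integer data. The lower bounds apply at once to general linear constraints, but we have proved the upper bounds only for simple bounds.
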